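# Error Bounds and Bounded Level Sets of Merit Functions for Symmetric Cone Complementarity Problems beyond the Uniform P\*-Property

Claude

*Autonomous unpublished manuscript*

**Abstract** J.-S. Chen proved that two merit functions built from the Jordan product give global error bounds for the second-order cone complementarity problem under the uniform $P^*$-property. He asked whether the Yamashita–Fukushima and Luo–Tseng functions do so as well. We show that they do, for continuous mappings, on every irreducible symmetric cone, whereas the Luo–Tseng function can fail on every reducible one. We also extend Chen's bounds to all symmetric cones under a strictly weaker hypothesis, the uniform Peirce $P$-property. For continuous mappings, this property implies that the solution exists and is unique and that the Fischer–Burmeister merit function has bounded level sets. In contrast, the uniform Jordan $P$-property does not guarantee a Hölder error bound with any exponent.

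**Keywords** Error bounds · Level sets · Merit functions · Peirce decomposition · Second-order cones · Symmetric cones

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:V\to V$ be continuous. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in V$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle \zeta,F(\zeta)\rangle=0. \tag{1}$$

When $\mathcal K$ is a second-order cone $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$, or a product of such cones, this is the second-order cone complementarity problem. Nonlinear and semidefinite complementarity problems are also special cases.

One way to solve (1) is to minimize a merit function, that is, a nonnegative function vanishing exactly at the solutions. Write $x_+$ for the projection of $x$ onto $\mathcal K$, and put $x_-:=(-x)_+$. For real $t$, put $t_+:=\max\{t,0\}$. The Fischer–Burmeister function is $\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y$. With $y=F(\zeta)$, set $f_{\rm FB}(\zeta)=\frac12\|\phi_{\rm FB}(\zeta,y)\|^2$ and

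$$\begin{aligned}
f_{\rm YF}(\zeta)&=\psi_0(\langle\zeta,y\rangle)+f_{\rm FB}(\zeta), &\quad \widehat{f_{\rm YF}}(\zeta)&=\tfrac12\|(\zeta\circ y)_+\|^2+f_{\rm FB}(\zeta),\\
f_{\rm LT}(\zeta)&=\psi_0(\langle\zeta,y\rangle)+\tilde\psi(\zeta,y), &\quad \widehat{f_{\rm LT}}(\zeta)&=\tfrac12\|(\zeta\circ y)_+\|^2+\tilde\psi(\zeta,y).
\end{aligned}\tag{2}$$

Here $\psi_0$ is continuously differentiable, vanishes on $(-\infty,0]$, and increases strictly to infinity on $[0,\infty)$; the usual choice is $\frac14t_+^4$. The function $\tilde\psi(x,y)$ is either $\frac12(\|x_-\|^2+\|y_-\|^2)$ or $\frac12\|\phi_{\rm FB}(x,y)_+\|^2$. The functions $f_{\rm YF}$ and $f_{\rm LT}$ go back to Yamashita and Fukushima [1] and to Luo and Tseng [2]. The second-order cone versions of all four were studied in [3–5].

Error bounds for these functions are derived from the residuals

$$R(x,y)=\langle x,y\rangle_++\|x_-\|+\|y_-\|,\qquad \widehat R(x,y)=\|(x\circ y)_+\|+\|x_-\|+\|y_-\|. \tag{3}$$

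On a second-order cone, if $F$ is strongly monotone and $\zeta^*$ is the solution, then by [3, 5] there is $\tau>0$ such that

$$\tau\|\zeta-\zeta^*\|^2\le R(\zeta,F(\zeta)) \tag{4}$$

for all $\zeta$. Chen [6, Propositions 3.1 and 3.2] assumed only the uniform $P^*$-property and the existence of a solution, and obtained the weaker inequality

$$\tau\|\zeta-\zeta^*\|^2\le \widehat R(\zeta,F(\zeta)). \tag{5}$$

This gives error bounds for $\widehat{f_{\rm YF}}$ and $\widehat{f_{\rm LT}}$. He left (4), and with it the case of $f_{\rm YF}$ and $f_{\rm LT}$, open, and suspected that a stronger hypothesis would be needed [6, Sect. 5].

Error bounds for related merit functions appear in [7] and, under Cartesian $P$-properties, in [8, 9]. On an irreducible cone, however, the uniform Cartesian $P$-property is just strong monotonicity. Kong, Tunçel and Xiu [10] bound the error by the natural residual for Lipschitz mappings with a uniform trace-$P$ property, when the solution pair is diagonal in a fixed frame. Miao and Chen [11] obtain bounds from $R_0$-type conditions. Another class of nonmonotone mappings, the uniformly nonsingular ones, was introduced by Chua and Yi [12] for continuation methods. Chua, Lin and Yi [13] proved unique solvability for linear mappings in that class.

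In this paper we settle Chen's question and weaken his hypothesis. We introduce the *uniform Peirce $P$-property*, which holds for every continuous uniform $P^*$ mapping and every Lipschitz uniformly nonsingular mapping. On $\mathcal K^n$ with $n\ge3$ it admits nonmonotone affine mappings, while an affine uniform $P^*$ mapping turns out to be strongly monotone. Our main results, for continuous $F$, are as follows.

1. Under the uniform Peirce $P$-property, on any symmetric cone, (1) has exactly one solution and (5) holds globally. Moreover, (4) holds on every bounded set and on the whole feasible set (Propositions 3.1 and 3.2).
2. The uniform $P^*$-property implies (4) globally, for every $F$, if and only if $\mathcal K$ is irreducible (Proposition 3.3). For a single cone $\mathcal K^n$, this is the case exactly when $n\ne2$.
3. On $\mathcal K^3$, the uniform Jordan $P$-property, which is the next weaker condition in the hierarchy of [6], does not guarantee any Hölder error bound (Proposition 3.4).

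Section 4 gives the corresponding results on level sets.

## 2 Preliminaries

We use the following standard facts from [14]. The algebra $V$ has unit $e$, rank $r$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. It is a product $V_{[1]}\times\dots\times V_{[m]}$ of simple algebras, and $\mathcal K$ is *irreducible* when $m=1$. The operators $L_wx=w\circ x$ and $Q_w=2L_w^2-L_{w^2}$ are self-adjoint, and $Q_w\mathcal K\subseteq\mathcal K$.

A *frame* is a Jordan frame $\mathcal C=\{c_1,\dots,c_r\}$; its elements are orthonormal. We call it a *frame of $x$* if $x=\sum_i\lambda_ic_i$ for some reals $\lambda_i$. Every element has a frame, which is unique up to order when the eigenvalues are distinct. The frames of $V$ are the unions of frames of its simple factors, and they form a compact set.

A frame determines the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. The components $x_{ij}=x_{ji}$ of $x$ depend continuously on the frame, and $x_{ii}=\langle x,c_i\rangle c_i$. For $w=\sum_iw_ic_i$,

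$$(w\circ x)_{ij}=\tfrac12(w_i+w_j)x_{ij},\qquad (Q_wx)_{ij}=w_iw_jx_{ij}. \tag{6}$$

In particular, $\|L_w\|\le\|w\|$ and $\|Q_w\|\le\|w\|^2$. If $V$ is simple and $i\neq j$, there is $z\in V_{ij}$ with $z^2=c_i+c_j$.

A pair $(a,b)$ is *complementary* if $a,b\in\mathcal K$ and $\langle a,b\rangle=0$. Then $a\circ b=0$, and $a$ and $b$ have a common frame [15]. The natural residual $h=\phi_{\rm NR}(x,y):=x-(x-y)_+$ vanishes exactly at complementary pairs. The pair $(x-h,y-h)=((x-y)_+,(x-y)_-)$ is always complementary.

For a frame $\mathcal C$ and $d,g\in V$, define

$$\Theta_{\mathcal C}(d,g):=\sum_{i\le j}\big(\|d_{ij}\|\,\|g_{ij}\|+\langle d_{ij},g_{ij}\rangle\big). \tag{7}$$

Each term is nonnegative. It vanishes exactly when $d_{ij}=0$ or $g_{ij}$ is a nonpositive multiple of $d_{ij}$. The next facts follow directly from (6) and the Cauchy–Schwarz inequality.

**Property 2.1**

(a) $\Theta_{\mathcal C}$ is symmetric, and it is subadditive and positively homogeneous in each argument. Also, $\Theta_{\mathcal C}(-d,-g)=\Theta_{\mathcal C}(d,g)\le2\|d\|\|g\|$.

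(b) If $d=\sum_i d_ic_i$, then $\Theta_{\mathcal C}(d,g)=2\sum_i(d_i\langle g,c_i\rangle)_+$.

(c) $\langle d\circ g,c_i\rangle=\langle d_{ii},g_{ii}\rangle+\frac12\sum_{j\ne i}\langle d_{ij},g_{ij}\rangle\le\frac12\Theta_{\mathcal C}(d,g)$.

**Definition 2.1** Write $d=\zeta-\xi$ and $g=F(\zeta)-F(\xi)$. In each item below, one constant $\rho>0$ must work for all $\zeta,\xi\in V$.

(a) $F$ has the *uniform Cartesian $P$-property* if $\max_\nu\langle d_{[\nu]},g_{[\nu]}\rangle\ge\rho\|d\|^2$.

(b) $F$ has the *uniform Jordan $P$-property* if $\lambda_{\max}(d\circ g)\ge\rho\|d\|^2$.

(c) $F$ has the *uniform $P^*$-property* if, for some frame of $\xi$,

$$\max_i\langle d\circ g,c_i\rangle\ge\rho\|d\|^2. \tag{8}$$

(d) $F$ has the *uniform Peirce $P$-property* if, for some frame $\mathcal C$ of $\xi$,

$$\Theta_{\mathcal C}(d,g)\ge\rho\|d\|^2. \tag{9}$$

(e) $F$ is *uniformly nonsingular* if, for every frame of $V$ and all $\kappa_{ij}\ge0$,

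$$\Big\|g+\sum_{i\le j}\kappa_{ij}d_{ij}\Big\|\ge\rho\|d\|. \tag{10}$$

For (a)–(c), see [6–8, 16]. Item (e) is the form in which we use the condition of [12, 13], and the idea of testing Peirce components separately comes from those papers. Item (d) is our hypothesis. On the nonnegative orthant it says that $F$ is a uniform $P$-function.

**Property 2.2**

(a) Strong monotonicity $\Rightarrow$ uniform Cartesian $P$ $\Rightarrow$ uniform $P^*$ $\Rightarrow$ uniform Peirce $P$.

(b) If $F$ is Lipschitz and uniformly nonsingular, then (9) holds, with one constant, for all frames of $V$. In particular, $F$ has the uniform Peirce $P$-property.

*Proof* (a) The number $\langle d_{[\nu]},g_{[\nu]}\rangle$ is the sum of $\langle d\circ g,c_i\rangle$ over the $c_i\in V_{[\nu]}$, and summing over $\nu$ gives $\langle d,g\rangle$. This proves the first two implications. The third is Property 2.1(c).

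(b) Let $\ell$ be a Lipschitz constant. If the claim fails, there are $\zeta^k\ne\xi^k$ and frames $\mathcal C^k$ with $\Theta_{\mathcal C^k}(d^k,g^k)=o(\|d^k\|^2)$. Along a subsequence, $\mathcal C^k\to\mathcal C$ and $(d^k,g^k)/\|d^k\|\to(d,g)$, with $\Theta_{\mathcal C}(d,g)=0$.

Fix $\varepsilon>0$. If $d_{ij}=0$, put $\kappa_{ij}=1/\varepsilon$. Otherwise $g_{ij}=-\kappa d_{ij}$ for some $\kappa\ge0$, and we put $\kappa_{ij}=\kappa/(1+\varepsilon\kappa)$. In both cases $g_{ij}+\kappa_{ij}(d-\varepsilon g)_{ij}=0$. Apply (10) to $\zeta^k-\varepsilon g^k$, $\xi^k$ and $\mathcal C^k$, divide by $\|d^k\|$, and let $k\to\infty$. This gives $\rho(1-\varepsilon\ell)\le\varepsilon\ell^2$, which is false for small $\varepsilon$. □

Recall that $F$ is continuous throughout. This allows us to choose the frame of $\xi$ freely.

**Lemma 2.1** *If $F$ has the uniform $P^*$-property, then (8) holds for every frame of $\xi$. If $F$ has the uniform Peirce $P$-property, then (9) holds for every frame of $\xi$.*

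*Proof* Let $\mathcal C$ be a frame of $\xi$. For small $\varepsilon>0$, the element $\xi+\varepsilon\sum_i i\,c_i$ has distinct eigenvalues, so $\mathcal C$ is its only frame. Apply the hypothesis to this element and let $\varepsilon\to0$. □

**Lemma 2.2** *If $F$ has the uniform $P^*$-property, then*

$$\max_\nu\big\langle\zeta_{[\nu]},(F(\zeta)-F(0))_{[\nu]}\big\rangle\ge\rho\|\zeta\|^2\qquad\forall\zeta\in V. \tag{11}$$

*In particular, if $\mathcal K$ is irreducible and $F$ is affine, then $F$ is strongly monotone.*

*Proof* We first check that, for any $w$ in a simple algebra, there is a frame in which all the numbers $\langle w,c_i\rangle$ are equal. Choose a frame minimizing $\sum_i\langle w,c_i\rangle^2$, and suppose that $\langle w,c_1\rangle\ne\langle w,c_2\rangle$. Take $z\in V_{12}$ with $z^2=c_1+c_2$. Choose $\theta$ so that $v=(c_1-c_2)\cos\theta+z\sin\theta$ is orthogonal to $w$. Since $v^2=c_1+c_2$ and $\operatorname{tr}v=0$, replacing $c_1,c_2$ by $\frac12(c_1+c_2\pm v)$ gives another frame. The two unequal numbers are replaced by their mean, which contradicts minimality.

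Apply this in each simple factor to $w=\zeta\circ(F(\zeta)-F(0))$. The resulting frame of $V$ is a frame of $\xi=0$. For $c_i\in V_{[\nu]}$, the number $\langle w,c_i\rangle$ is the $\nu$th inner product in (11) divided by the rank of $V_{[\nu]}$. Lemma 2.1 now gives (11). □

The next examples show that neither the uniform $P^*$ class nor the Lipschitz uniformly nonsingular class exhausts the new one. The second also shows that Chen's question does not reduce to the strongly monotone case.

**Example 2.1** On $\mathcal K^n$ with $n\ge3$, let $F(x_1,x_2)=(x_1/8,\ x_2+x_1v)$, where $v^Tv=1$. For $d=(1,-v/2)$ we have $d^TF(d)=-1/8$. So $F$ is not monotone, and by Lemma 2.2 it lacks the uniform $P^*$-property.

Suppose that $\Theta_{\mathcal C}(d,F(d))=0$ for a frame $\{\frac12(1,\pm w)\}$. If $d_1=0$, then $F(d)=d$, so $d=0$. Otherwise, scale $d$ so that $d_1=1$, and put $s=w^Td_2$ and $\gamma=w^Tv\in[-1,1]$. The diagonal terms of (7) give

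$$(1+s)(\tfrac18+s+\gamma)\le0,\qquad(1-s)(\tfrac18-s-\gamma)\le0.$$

Hence $\min\{1,\frac18-\gamma\}\le s\le\max\{-1,-\frac18-\gamma\}$, which is impossible. By compactness, $F$ has the uniform Peirce $P$-property.

**Example 2.2** Let $V$ be simple with $r\ge2$. Fix a frame $\mathcal C$, put $\xi_0=\sum_i i\,c_i$, and write $x=x_1c_1+x'$ with $x'\perp c_1$. Define

$$F(\zeta)=\zeta+\varphi(\zeta-T\xi_0)c_1,\qquad\varphi(x)=\big(1-\tfrac12|x_1|-3\|x'\|\big)_+.$$

Then $g=d+\delta c_1$ with $|\delta|\le\min\{1,\frac12|d_1|+3\|d'\|\}$. If $\delta=0$ or $\|d\|\ge2$, then $\langle d,g\rangle\ge\frac12\|d\|^2$, so (8) holds with $\rho=1/(2r)$.

Otherwise $\|\xi-T\xi_0\|\le4$, so the suitably ordered frame of $\xi$ tends to $\mathcal C$ uniformly as $T\to\infty$. We have $\|d\circ g\|\le5\|d\|^2$ and

$$\langle d\circ g,c_1\rangle\ge\tfrac14d_1^2-9\|d'\|^2,\qquad\langle d\circ g,e-c_1\rangle\ge\tfrac12\|d'\|^2.$$

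Thus $\langle d\circ g,c_1+20(e-c_1)\rangle\ge\frac14\|d\|^2$, and $F$ has the uniform $P^*$-property for large $T$.

Now take the primitive idempotent $u=\frac12(c_1+c_2+z)$, with $z$ as in the proof of Lemma 2.2. For $\xi=T\xi_0$ and $d=su$ with small $s>0$, we get $\langle d,g\rangle=s^2(\frac78-\frac{3\sqrt3}4)<0$. So $F$ is not monotone. In a frame containing $u$ we have $\Theta(d,g)=0$, so by Property 2.2(b), $F$ is not uniformly nonsingular either.

## 3 Conditions for Error Bounds

The proof of (5) in [6] uses one fixed frame, common to $\zeta^*$ and $F(\zeta^*)$. We instead choose a frame of $\zeta^*$ that depends on the trial point and need not be a frame of $F(\zeta^*)$. We start with four lemmas, the second of which constructs this frame.

**Lemma 3.1** *For $x,y\in\mathcal K$ and $w\in V$,*

$$\langle x\circ y,w\rangle^2\le\langle x,y\rangle\langle Q_wx,y\rangle,\qquad\|x\circ y\|^2\le\|x\|\|y\|\langle x,y\rangle.$$

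*Proof* For every real $s$,

$$0\le\langle Q_{e+sw}x,y\rangle=\langle x,y\rangle+2s\langle x\circ y,w\rangle+s^2\langle Q_wx,y\rangle.$$

The first inequality is the discriminant condition. Taking $w=x\circ y$ gives the second. □

**Lemma 3.2** *Let $a\in\mathcal K$, and let $\{b^k\}$ be a bounded sequence such that each $(a,b^k)$ is complementary. Suppose that $0<t_k\to0$ and*

$$d^k=O(t_k),\qquad g^k\to0,\qquad R(a+d^k,b^k+g^k)=o(t_k^2).$$

*Then there are frames $\mathcal C^k$ of $a$ such that $\Theta_{\mathcal C^k}(d^k,g^k)=o(t_k^2)$.*

*Proof* We drop the index $k$ and write $x=a+d$ and $y=b+g$. Replacing $x,y$ by $x_+,y_+$ changes $d$, $g$ and $\langle x,y\rangle$ by $o(t^2)$. By Property 2.1(a), it changes $\Theta_{\mathcal C}(d,g)$ by $o(t^2)$, uniformly in $\mathcal C$. We may therefore assume that $x,y\in\mathcal K$ and $\langle x,y\rangle=o(t^2)$.

*Step 1: first-order estimates.* Lemma 3.1 gives $x\circ y=o(t)$. Since $a\circ b=0$ and $d\circ g=o(t)$,

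$$a\circ g+b\circ d=o(t). \tag{12}$$

Fix a decomposition $a=\sum_{i\in A}\alpha_ic_i$ with orthogonal primitive idempotents $c_i$ and $\alpha_i>0$, and put $p=\sum_{i\in A}c_i$. Empty index sets are allowed throughout. For $\lambda=0,\frac12,1$, let $V^{(\lambda)}$ be the $\lambda$-eigenspace of $L_p$, and let $x^{(\lambda)}$ be the corresponding component of $x$. Then $a\in V^{(1)}$ and $b\in V^{(0)}$.

The fixed operator $L_a$ preserves these three spaces and is invertible on $V^{(1/2)}$. So (12) gives $g^{(1/2)}=O(t)$. Since $x^{(1)}=Q_px$ and $y^{(1)}=Q_py$ lie in $\mathcal K$,

$$\langle x^{(0)},y^{(0)}\rangle\le\langle x,y\rangle-\langle d^{(1/2)},g^{(1/2)}\rangle=O(t^2). \tag{13}$$

*Step 2: the frame.* Put $N=(\|g\|+t)^{-1/2}$, so that $N\to\infty$ and $N\|g\|\to0$. Take a spectral decomposition of $d^{(0)}=x^{(0)}=Q_{e-p}x\in\mathcal K$ in the subalgebra $V^{(0)}$. Let $B$ index its eigenvalues $\sigma_i$ that exceed $Nt^2$. Then

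$$d^{(0)}=\sum_{i\in B}\sigma_ic_i+O(Nt^2). \tag{14}$$

Put

$$u=\sum_{i\in B}c_i,\qquad S=\sum_{i\in B}\sigma_i\langle y,c_i\rangle=\langle Q_ux,y\rangle.$$

By (13), $S=O(t^2)$. Hence $0\le\langle u,y\rangle\le S/(Nt^2)\to0$. It follows that $\langle u,b\rangle\to0$, and Lemma 3.1 gives $u\circ b\to0$.

Let $b'=Q_{e-p-u}b\in\mathcal K$. In any frame containing the $c_i$ with $i\in A\cup B$, the difference $b-b'$ consists of the Peirce components of $b$ that have an index in $B$. So (6) gives $\|b-b'\|\le2\|u\circ b\|\to0$.

Let $\mathcal C$ consist of the $c_i$ with $i\in A\cup B$, together with a frame of $b'$ in the subalgebra $Q_{e-p-u}V$. This is a frame of both $a=\sum\alpha_ic_i$ and $b'=\sum\beta_ic_i$. Here $\alpha_i=0$ outside $A$, all $\beta_i\ge0$, and $\beta_i=0$ on $A\cup B$. From now on, Peirce components refer to $\mathcal C$.

*Step 3: the terms of $\Theta_{\mathcal C}$.* Since $(b-b')\circ d=o(t)$, equation (12) remains true with $b'$ in place of $b$. By (6),

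$$g_{ij}=-\frac{\beta_i+\beta_j}{\alpha_i+\alpha_j}\,d_{ij}+o(t)\qquad(i\in A,\ 1\le j\le r). \tag{15}$$

Therefore every term of (7) with an index in $A$ is $o(t^2)$. The remaining terms add up to $\Theta_{\mathcal C}(d^{(0)},g)$. By (14), Property 2.1, and $\langle g,c_i\rangle_+\le\langle y,c_i\rangle$,

$$\Theta_{\mathcal C}(d^{(0)},g)\le2\sum_{i\in B}\sigma_i\langle g,c_i\rangle_++O(Nt^2\|g\|)\le2S+o(t^2).$$

*Step 4: $S=o(t^2)$.* Lemma 3.1 with $w=u$ gives $\langle x\circ y,u\rangle^2\le\langle x,y\rangle S=o(t^4)$. On the other hand, $u\circ x^{(1)}=0$ and $u\circ x^{(0)}=\sum_{i\in B}\sigma_ic_i$, so

$$\langle x\circ y,u\rangle=\langle u\circ x,y\rangle=S+\frac12\sum_{i\in A,\ j\in B}\langle d_{ij},g_{ij}\rangle.$$

For $i\in A$ and $j\in B$, equation (15) says that $g_{ij}=o(t)$. So the last sum is $o(t^2)$, and hence $S=o(t^2)$. □

**Lemma 3.3** *Let $F$ have the uniform Peirce $P$-property. For any spectral decomposition $\zeta=\sum_i\lambda_ic_i$, put $y=F(\zeta)$ and $\pi=\sum_i(\lambda_i\langle y,c_i\rangle)_+$. Then*

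$$\pi\ge\tfrac\rho2\|\zeta\|^2-\|F(0)\|\|\zeta\|. \tag{16}$$

*Moreover,*

$$\pi\le\sqrt r\,\|(\zeta\circ y)_+\|,\qquad\pi\le\langle\zeta,y\rangle+\|y\|\|\zeta_-\|+\|\zeta\|\|y_-\|.$$

*Proof* Lemma 2.1 with $\xi=0$ and Property 2.1 give

$$\rho\|\zeta\|^2\le\Theta_{\mathcal C}(\zeta,y-F(0))\le2\pi+2\|F(0)\|\|\zeta\|,$$

which is (16). Next, $\lambda_i\langle y,c_i\rangle=\langle\zeta\circ y,c_i\rangle\le\langle(\zeta\circ y)_+,c_i\rangle$, so $\pi\le\langle(\zeta\circ y)_+,e\rangle$. This gives the first upper bound. Finally,

$$\pi-\langle\zeta,y\rangle=\sum_i(-\lambda_i\langle y,c_i\rangle)_+\le\sum_i\big((-\lambda_i)_+|\langle y,c_i\rangle|+|\lambda_i|\langle y_-,c_i\rangle\big),$$

and the Cauchy–Schwarz inequality gives the second. □

The last lemma collects known comparisons; see [3] for the first on second-order cones and [17] for the second. We include a short proof that works in every Euclidean Jordan algebra.

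**Lemma 3.4** *Let $x,y\in V$ and $\phi=\phi_{\rm FB}(x,y)$. Then*

$$\max\{\|x_-\|,\|y_-\|\}\le\|\phi_+\|,\qquad\tfrac14\|\phi\|\le\|\phi_{\rm NR}(x,y)\|\le2\|\phi\|.$$

*Proof* Let $z=(x^2+y^2)^{1/2}$. If $z-x$ had an eigenvalue $\lambda<0$ with primitive idempotent $c$, we would get

$$0\le\langle z^2-x^2,c\rangle=\lambda\langle z+x,c\rangle=\lambda(2\langle z,c\rangle-\lambda)<0.$$

So $y':=y+\phi=z-x$ lies in $\mathcal K$, and likewise $x':=x+\phi\in\mathcal K$. Hence $x+\phi_+$ and $y+\phi_+$ lie in $\mathcal K$. Since $\|x_-\|=\operatorname{dist}(x,\mathcal K)$, the first inequality follows.

From $\|z\|^2=\|x\|^2+\|y\|^2$ we get $\langle x',y'\rangle=\frac12\|\phi\|^2$. Put $h=\phi_{\rm NR}(x',y')=\phi_{\rm NR}(x,y)+\phi$. The pair $(\bar x,\bar y)=(x'-h,y'-h)$ is complementary, so

$$\|h\|^2=\langle x'-\bar x,y'-\bar y\rangle\le\langle x',y'\rangle=\tfrac12\|\phi\|^2.$$

The triangle inequality completes the proof. □

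We now turn to the main results. The existence argument below is the usual degree homotopy, as in [16]. Uniqueness is obtained by counting local indices.

**Proposition 3.1** *If $F$ is continuous and has the uniform Peirce $P$-property, then (1) has exactly one solution.*

*Proof* For a mapping $G$, put $\Phi_G(\zeta)=\phi_{\rm NR}(\zeta,G(\zeta))$. Consider $G_s=(1-s)F+s\,\mathrm{id}$ for $s\in[0,1]$. If $\Phi_{G_s}(\zeta)=0$ and $s<1$, then in a common frame of $\zeta$ and $G_s(\zeta)$,

$$(1-s)\lambda_i\langle F(\zeta),c_i\rangle=-s\lambda_i^2\le0.$$

By (16), $\|\zeta\|\le2\|F(0)\|/\rho$. Since $\Phi_{G_1}=\mathrm{id}$, the Brouwer degree of $\Phi_F$ at $0$ equals $1$ on all large balls. The same holds for $F+q$ with any constant $q$. In particular, the solution set is nonempty and compact.

Let $a$ be a solution and put $b=F(a)$. Then $a$ is a zero of $\Phi_{F-sb}$ for each $s\in[0,1]$. We claim that some ball about $a$, independent of $s$, contains no other zero. Otherwise there are zeros $x^k\to a$, with $x^k\neq a$, for parameters $s_k$. Apply Lemma 3.2 with

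$$b^k=(1-s_k)b,\qquad d^k=x^k-a,\qquad g^k=F(x^k)-F(a),\qquad t_k=\|d^k\|.$$

It gives frames of $a$ with $\Theta_{\mathcal C^k}(d^k,g^k)=o(t_k^2)$, contrary to Lemma 2.1. Hence $a$ is an isolated zero of both $\Phi_F$ and $\Phi_{F-b}$, with the same local index.

Now let $x$ be any zero of $\Phi_{F-b}$, and put $y=F(x)-F(a)$. Take a common frame $\mathcal C$ of the complementary pair $(x,y)$, and write $y=\sum_i\mu_ic_i$. By Lemma 2.1 with $\xi=x$, and by Property 2.1,

$$\rho\|x-a\|^2\le\Theta_{\mathcal C}(y,x-a)=2\sum_i(-\mu_i\langle a,c_i\rangle)_+=0.$$

So $a$ is the only zero of $\Phi_{F-b}$, and its index equals the degree on large balls, which is $1$.

Thus $\Phi_F$ has finitely many zeros, each of index $1$, and their indices add up to $1$. There is exactly one. □

**Proposition 3.2** *Let $\mathcal K$ be any symmetric cone. Let $F$ be continuous with the uniform Peirce $P$-property, and let $\zeta^*$ be the solution of (1).*

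(a) *For each bounded set $\Omega$ there is $\tau>0$ such that (4) holds on $\Omega$.*

(b) *There is $\tau>0$ such that (5) holds on $V$.*

(c) *There is $\tau>0$ such that, for all $\zeta\in V$,*

$$\tau\|\zeta-\zeta^*\|^2\le\langle\zeta,F(\zeta)\rangle_++(1+\|F(\zeta)\|)\|\zeta_-\|+(1+\|\zeta\|)\|F(\zeta)_-\|. \tag{17}$$

*In particular, $\tau\|\zeta-\zeta^*\|^2\le\langle\zeta,F(\zeta)\rangle$ whenever $\zeta\in\mathcal K$ and $F(\zeta)\in\mathcal K$.*

*Proof* (a) By Proposition 3.1, the quotient $R(\zeta,F(\zeta))/\|\zeta-\zeta^*\|^2$ is continuous and positive for $\zeta\neq\zeta^*$. If (a) fails, this quotient therefore tends to zero along a sequence $\zeta^k\to\zeta^*$. Apply Lemma 3.2 with

$$a=\zeta^*,\quad b^k=F(\zeta^*),\quad d^k=\zeta^k-\zeta^*,\quad g^k=F(\zeta^k)-F(\zeta^*),\quad t_k=\|d^k\|.$$

Its conclusion contradicts Lemma 2.1.

(b), (c) Outside a large ball, (16) gives $\pi\ge\frac\rho4\|\zeta-\zeta^*\|^2$. There both claims follow from the upper bounds on $\pi$ in Lemma 3.3. Inside the ball they follow from (a), because $R\le\sqrt r\,\widehat R$ and $R$ is at most the right side of (17). □

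The next result answers the question of [6].

**Proposition 3.3**

(a) *Let $F$ be continuous with the uniform $P^*$-property, and let $\zeta^*$ be the solution of (1). There is $\tau>0$ such that, for all $\zeta\in V$,*

$$\tau\|\zeta-\zeta^*\|^2\le\sum_{\nu=1}^m\langle\zeta_{[\nu]},F(\zeta)_{[\nu]}\rangle_++\|\zeta_-\|+\|F(\zeta)_-\|. \tag{18}$$

*In particular, if $\mathcal K$ is irreducible, then (4) holds on all of $V$.*

(b) *If $\mathcal K$ is reducible, there is a cubic polynomial mapping with the uniform $P^*$-property for which $R(\zeta,F(\zeta))$ and $f_{\rm LT}(\zeta)$ tend to zero along a curve going to infinity.*

*Proof* (a) Outside a large ball, (18) follows from (11). Inside the ball it follows from Property 2.2(a) and Proposition 3.2(a), since the right side of (18) is at least $R(\zeta,F(\zeta))$.

(b) Write $V=V'\times V''$ with both factors nonzero, and choose primitive idempotents $c'\in V'$ and $c''\in V''$. Define

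$$F(\zeta',\zeta'')=(\zeta',\ \zeta''+\|w\|^2w),\qquad w=\zeta''+\langle\zeta',c'\rangle c''. \tag{19}$$

The derivative of $w\mapsto\|w\|^2w$ is self-adjoint, with spectrum in $[\|w\|^2,3\|w\|^2]$. Integrating along a segment gives

$$g''=d''+H(d''+\langle d',c'\rangle c''),$$

where $H$ is self-adjoint with spectrum in $[h,3h]$ for some $h\ge0$. If $\|d''\|\ge3\|d'\|$, then $\langle d'',g''\rangle\ge\|d''\|^2\ge\frac9{10}\|d\|^2$. Otherwise $\langle d',g'\rangle=\|d'\|^2\ge\frac1{10}\|d\|^2$. So $F$ has the uniform Cartesian $P$-property, and hence the uniform $P^*$-property. Its solution is $0$.

For $\zeta(t)=(tc',-\frac2tc'')$ we have

$$F(\zeta(t))=(tc',\mu c''),\qquad\mu=(t-2/t)^3-2/t.$$

For large $t$, we have $\mu>0$ and $\langle\zeta(t),F(\zeta(t))\rangle=-t^2+O(1)<0$. Thus $R=2/t$. Also,

$$\phi_{\rm FB}=\Big((\sqrt2-2)tc',\ \big(\sqrt{\mu^2+4/t^2}-\mu+2/t\big)c''\Big),$$

so $\|(\phi_{\rm FB})_+\|\le4/t$. Hence $f_{\rm LT}(\zeta(t))\to0$ for both choices of $\tilde\psi$. □

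**Corollary 3.1** *Let $F$ be continuous with the uniform Peirce $P$-property. Let $\hat f\in\{\widehat{f_{\rm YF}},\widehat{f_{\rm LT}}\}$ and $f\in\{f_{\rm YF},f_{\rm LT}\}$. There is $\tau>0$ such that*

$$\tau\|\zeta-\zeta^*\|^2\le3\sqrt2\,\hat f(\zeta)^{1/2}\qquad\forall\zeta\in V.$$

*On each bounded set, for some $\tau>0$,*

$$\tau\|\zeta-\zeta^*\|^2\le\psi_0^{-1}(f(\zeta))+2\sqrt2\,f(\zeta)^{1/2},$$

*where $\psi_0^{-1}$ is the inverse of $\psi_0$ on $[0,\infty)$. If $\mathcal K$ is irreducible and $F$ has the uniform $P^*$-property, the second bound holds on all of $V$.*

*Proof* By Lemma 3.4, $\|\zeta_-\|+\|F(\zeta)_-\|$ is at most $2\sqrt2$ times the square root of any of the four functions. Also, $\langle\zeta,F(\zeta)\rangle_+\le\psi_0^{-1}(f(\zeta))$ and $\|(\zeta\circ F(\zeta))_+\|\le\sqrt2\,\hat f(\zeta)^{1/2}$. Now apply Propositions 3.2 and 3.3(a). □

With other constants, the same proof covers every $\tilde\psi$ that dominates a positive multiple of $\|x_-\|^2+\|y_-\|^2$, as in [6].

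We close the section with the uniform Jordan $P$-property. Gowda and Song [18] used Lyapunov transformations to separate the $P$-property from unique solvability. A perturbation of such a transformation rules out even local bounds on the distance to the solution set.

**Proposition 3.4** *On $\mathcal K^3$ there is a globally Lipschitz $C^\infty$ mapping with the uniform Jordan $P$-property and an isolated solution near which no Hölder error bound holds. That is, for no $C,\theta>0$ is the distance to the solution set bounded near this solution by $Cf^\theta$, where $f$ is $R$, $\widehat R$, $f_{\rm FB}$, or any function in (2).*

*Proof* Identify the algebra of $\mathcal K^3$ with the real symmetric $2\times2$ matrices, and put

$$X=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad M(X)=\begin{pmatrix}-2b&a+b-c\\a+b-c&2b+2c\end{pmatrix}.$$

Then $\langle X,M(X)\rangle=2b^2+2c^2$. If $\lambda_{\max}(X\circ M(X))\le0$, it follows that $b=c=0$. The eigenvalues of $X\circ M(X)$ are then $\pm a^2/2$, so $X=0$. By compactness, $\lambda_{\max}(X\circ M(X))\ge2\rho\|X\|^2$ for some $\rho>0$. Consequently

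$$F(X)=M(X)+\operatorname{diag}(\varphi(a),1)$$

has the uniform Jordan $P$-property whenever $|\varphi'|\le\rho$.

Consider $X(a,s)=a\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix}$. The entries of $F$ at this point are

$$F_{11}=2as+\varphi(a),\qquad F_{12}=a(1-s-s^2),\qquad F_{22}=\mu:=1-2as+2as^2.$$

By the implicit function theorem, the equation $F_{12}=sF_{22}$ has a unique smooth solution $s=s(a)=O(a)$ near $(0,0)$. Let $\eta(a)=\exp(-1/a^2)$, with $\eta(0)=0$. Near $0$, define $\varphi(a)=\mu s^2-2as+\eta(a)$ with $s=s(a)$. Since $\varphi(0)=\varphi'(0)=0$, a smooth cutoff extends $\varphi$ from a smaller neighborhood to $\mathbb R$ with $|\varphi'|\le\rho$. For small $a>0$ and $X_a=X(a,s(a))$,

$$F(X_a)=\mu\begin{pmatrix}s^2&s\\s&1\end{pmatrix}+\operatorname{diag}(\eta(a),0). \tag{20}$$

The first summand is complementary to $X_a$.

The point $0$ is a solution. Suppose that $X\ne0$ is a solution close to $0$. Then $F(X)$ is singular and close to $\operatorname{diag}(0,1)$. Its kernel is spanned by $(1,-s)^T$, where $s=F_{12}/F_{22}$ is small. The range of $X$ lies in this kernel, so $X=X_a$ for some small $a>0$. But (20) gives $\langle X_a,F(X_a)\rangle=a\eta(a)>0$, a contradiction.

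So $0$ is isolated, and for small $a>0$ the distance from $X_a$ to the solution set is $\|X_a\|\ge a$. By (20), the quantities $R$, $\widehat R$ and $\|\phi_{\rm NR}\|$ are $O(\eta(a))$ at $(X_a,F(X_a))$. By Lemma 3.4, so are all the merit functions. Since $\eta(a)^\theta=o(a)$ for every $\theta>0$, the claim follows. □

## 4 Conditions for Bounded Level Sets

Bounded level sets keep the iterates of a descent method in a region where Proposition 3.2(a) applies. For $f_{\rm YF}$ and $f_{\rm LT}$, boundedness was proved in [6, Proposition 4.1] when $F$ is an $R_{01}$-function. This means that $\liminf\langle\zeta,F(\zeta)\rangle/\|\zeta\|^2>0$ along every sequence with $\|\zeta\|\to\infty$ and $\|\zeta_-\|+\|F(\zeta)_-\|=o(\|\zeta\|)$. The mapping (19) shows that our hypothesis does not imply this condition, so we argue directly.

**Proposition 4.1** *Let $F$ be continuous with the uniform Peirce $P$-property.*

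(a) *The functions $f_{\rm FB}$, $f_{\rm YF}$, $\widehat{f_{\rm YF}}$ and $\widehat{f_{\rm LT}}$ have bounded level sets.*

(b) *The function $f_{\rm LT}$ has bounded level sets if $\|F(\zeta)\|=O(1+\|\zeta\|)$, or if $\mathcal K$ is irreducible and $F$ has the uniform $P^*$-property.*

*Proof* (a) Corollary 3.1 covers the last two functions. Since $f_{\rm YF}\ge f_{\rm FB}$, by Lemma 3.4 it remains to bound those $\zeta$ for which $h=\phi_{\rm NR}(\zeta,F(\zeta))$ satisfies $\|h\|\le\gamma$.

Let $\mathcal C$ be a common frame of the complementary pair $\bar x=\zeta-h$, $\bar y=F(\zeta)-h$. Put $\xi=\sum_i\langle h,c_i\rangle c_i$. Then $\|\xi\|\le\gamma$, and $\mathcal C$ is a frame of $\xi$. The diagonal Peirce components of $d=\zeta-\xi$ are those of $\bar x$, so $\Theta_{\mathcal C}(d,\bar y)=0$. By Lemma 2.1 and Property 2.1(a),

$$\rho\|d\|^2\le\Theta_{\mathcal C}(d,\bar y+h-F(\xi))\le2\|d\|\,\|h-F(\xi)\|.$$

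Therefore $\|\zeta\|\le\gamma+\frac2\rho\big(\gamma+\max_{\|z\|\le\gamma}\|F(z)\|\big)$.

(b) On a level set of $f_{\rm LT}$, the residual $R$ is bounded. In the first case, (17) gives $\|\zeta-\zeta^*\|^2=O(1+\|\zeta\|)$ there. In the second case, apply Proposition 3.3(a). □

By Proposition 3.3(b), part (b) fails on every reducible cone if no additional assumption is made.

On its level sets, $f_{\rm FB}$ itself gives an error bound. The exponent improves with the regularity of $F$ at the solution.

**Proposition 4.2** *Let $F$ be continuous with the uniform Peirce $P$-property. Let $\theta\in[0,1]$ satisfy $\|F(\zeta)-F(\zeta^*)\|=O(\|\zeta-\zeta^*\|^\theta)$ as $\zeta\to\zeta^*$; the value $\theta=0$ is always allowed. Then, for $f\in\{f_{\rm FB},f_{\rm YF},\widehat{f_{\rm YF}}\}$ and each $\gamma\geq0$, there is $\tau>0$ such that*

$$\tau\|\zeta-\zeta^*\|^{2-\theta}\le f(\zeta)^{1/2}\qquad\text{whenever }f(\zeta)\le\gamma.$$

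*Proof* Put $d=\zeta-\zeta^*$, $g=F(\zeta)-F(\zeta^*)$, $h=\phi_{\rm NR}(\zeta,F(\zeta))$ and $t=\|d\|$. By Proposition 4.1 and Lemma 3.4, it suffices to prove $\tau t^2\le(t+\|g\|)\|h\|$ on bounded sets.

If this fails, then by uniqueness of the solution, $(t+\|g\|)\|h\|=o(t^2)$ along a sequence $\zeta\to\zeta^*$. In particular, $h=o(t)$. Lemma 3.2, applied to the complementary pairs $(\zeta-h,F(\zeta)-h)$, gives frames of $\zeta^*$ with $\Theta_{\mathcal C}(d-h,g-h)=o(t^2)$. Then

$$\Theta_{\mathcal C}(d,g)\le\Theta_{\mathcal C}(d-h,g-h)+2\|h\|\big(\|g\|+\|d-h\|\big)=o(t^2),$$

which contradicts Lemma 2.1. □

## 5 Final Remarks

On an irreducible cone, no condition between strong monotonicity and the uniform $P^*$-property is needed for $f_{\rm YF}$ and $f_{\rm LT}$ to give global error bounds. On a reducible cone, the only obstruction to (4) under the uniform $P^*$-property is cancellation at infinity among the inner products of different factors, and (18) removes it. The exponent $2$ in (4) and (5) cannot be changed, as $F=\mathrm{id}$ and $\zeta=te$ with $t>0$ show.

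Two questions remain. First, our constants $\tau$ come from compactness arguments, whereas the constant in [6] is explicit. Computable constants for (4) would be useful in stopping rules. Second, we have proved only that the uniform Peirce $P$-property is sufficient. Proposition 3.4 limits how far the hypothesis can be relaxed, but we do not know the weakest condition under which (5) holds for every translate $F+q$.
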